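# THE PRICE OF A TREMBLING HAND IN CONTINUOUS ARMED BANDITS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the continuous armed bandit with a trembling hand. The reward is an arbitrary bounded function on the $d$-dimensional torus, and each action is displaced by an unobserved random vector of known law. The tremble smooths the reward, and the available guarantees pass this smoothness to a general-purpose algorithm. We ask whether smoothness is what determines the regret, and show that it is not. For isotropic trembles with power-law singularities at the origin and on finitely many spheres, we determine the minimax regret and the minimax optimization error up to logarithmic factors. The answer contains a phase in which the regret exponent does not depend on $d$ and is strictly below the Hölder and kernel exponents. Attaining it requires playing clearly suboptimal arms polynomially often. We also show that the optimization error is $\widetilde\Theta(T^{-1/3})$ for the uniform tremble on any polytope, against $\widetilde\Theta(T^{-1/(d+2)})$ for a ball.

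## 1 Introduction

Consider a learner who aims at an arm $x_t$ and is paid for a nearby arm that it never sees. If the displacement has density $p$ and the reward function is $f$, the learner is in fact optimizing the convolution $F=f*p$. Appendix D of *Orthogonal Function Representations for Continuous Armed Bandits* (Anonymous; henceforth OFR) proposes this model as a setting where smoothness comes for free. It shows that a one-dimensional Gaussian tremble allows regret $\widetilde O(\sqrt T)$ for every bounded $f$.

For other trembles, the literature offers two routes.

1. Hölder continuity: if $F$ has smoothness $s$, local polynomial methods have regret $\widetilde O(T^{\frac{s+d}{2s+d}})$ (Liu et al., 2021).
2. RKHS representation: $F$ lies in the unit ball of the RKHS with eigenvalues $|\hat p(k)|^2$, where regret $\widetilde O(\sqrt{T\gamma_T})$ is achievable, $\gamma_T$ being the information gain (Valko et al., 2013; Li & Scarlett, 2022).

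Both routes enlarge the class of possible objectives. This leaves a natural question: *how much does a given tremble really cost, and is the cost determined by the smoothness it provides?*

The following example illustrates our answer. Let $d=6$, and let $p$ be proportional to $|z|^{-q}$ on a ball. For $q=0$, $4$ and $5$, the objective has the same smoothness $s=1$. Yet the minimax regret is, respectively,

$$\widetilde\Theta(T^{7/8}),\qquad\widetilde\Theta(T^{5/6}),\qquad\widetilde\Theta(T^{7/8}).$$

The boundary of the ball can focus a bounded reward into a narrow spike. A suitable pole at the center makes each such spike leave a faint trace far away from it, and a learner can exploit this trace.

### 1.1 Related works

Oliveira et al. (2019) study unobserved input noise when $f$ itself lies in an RKHS. Krishnamurthy et al. (2020) compete with smoothed arms for arbitrary rewards, but their learner knows which action was executed. Singh (2021) shows that, over Besov balls, the rates of optimization error and regret are both determined by Hölder smoothness. The decision-estimation coefficient (Foster et al., 2021) bounds the regret of general classes through a variational problem, which still has to be solved for each class.

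Several of our ingredients come from earlier work. Our second stage uses local linear bandits with an inflated bonus, following Liu et al. (2021); Maran & Szepesvári (2026) develop this way of controlling misspecification for kernels. The value of informative suboptimal arms is known in linear bandits (Lattimore & Szepesvári, 2017; Hao et al., 2020). Our hard instances adapt the classical focusing example for the wave equation (Littman, 1963). For polytopes we extend hyperbolic cross approximation (Dũng et al., 2018), which covers the case of a cube.

## 2 Preliminaries

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, a rescaled $d$-dimensional version of the periodic domain of OFR. At round $t\le T$, with $T\ge2$, the learner picks $x_t\in\mathcal X$ and observes only

$$y_t=f(x_t-\zeta_t)+\eta_t .$$

Here $f:\mathcal X\to[-1,1]$ is measurable and unknown, and the $\zeta_t$ are i.i.d. with known density $p$. The $\eta_t$ are independent draws from a fixed centered $1$-subgaussian law, possibly degenerate. With $F=f*p$, the minimax regret and optimization error are

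$$R_T=\inf\sup_f\mathbb E\sum_{t=1}^T\big(\max F-F(x_t)\big),\qquad E_T=\inf\sup_f\mathbb E\big[\max F-F(\hat x)\big].$$

The infima are over algorithms, and $\hat x$ is an arm recommended after $T$ rounds. Recommending a random past arm, and committing after $n\le T$ rounds, give respectively

$$T E_T\le R_T\le 2n+TE_n.\tag{1}$$

The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants depending only on $d$ and $p$. A tilde also hides powers of $\log T$.

Fix a smooth, radial, nonincreasing $\psi$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Put $\chi(\xi)=\psi(\xi/2)-\psi(\xi)\ge0$. For $\lambda\ge1$, the operators $P_\lambda$ and $\Delta_\lambda$ multiply the $k$-th Fourier coefficient by $\psi(k/\lambda)$ and $\chi(k/\lambda)$. Both are convolutions with rescaled Schwartz functions, and $I-P_\lambda=\sum_{j\ge0}\Delta_{2^j\lambda}$. We use the standard inequalities

$$\|\Delta_\lambda u\|_q\lesssim\lambda^{-m}\|D^mu\|_q,\qquad\|D^m\Delta_\lambda u\|_q\lesssim\lambda^m\|\Delta_\lambda u\|_q\qquad(1\le q\le\infty).\tag{2}$$

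We call $u$ *$s$-smooth* if $\|u\|_\infty\lesssim1$ and $\|\Delta_\lambda u\|_\infty\lesssim\lambda^{-s}$. This is the Hölder–Zygmund condition of order $s$.

## 3 Shell trembles and their properties

**Definition 1 (Shell tremble).** *A density $p$ is a shell tremble of type $(a,b)$ if $p=p_0+p_1$, with*

$$p_0(z)=A_0(z)|z|^{a-d}+W(z),\qquad p_1(z)=\sum_{i=1}^{I}A_i(z)\,(r_i^2-|z|^2)_+^{b_i-1},$$

*where $t_+^{\beta}=t^\beta\mathbf 1_{t>0}$ and:*

- *$W,A_0,\dots,A_I$ are smooth, radial and compactly supported in $\{|z|<1/2\}$;*
- *$A_0(0)\neq0$, $a>0$ and $a-d\notin\{0,2,4,\dots\}$;*
- *$I\ge1$, the radii $r_i\in(0,1/2)$ are distinct, and $b=\min_ib_i>0$;*
- *for $i\ge1$, $A_i$ vanishes near the origin and is nonzero on $\{|z|=r_i\}$.*

*We also allow $A_0\equiv0$, and then set $a=\infty$.*

We call $p_0$ the *core* and $p_1$ the *shell*. The excluded values of $a$ are those for which $|z|^{a-d}$ is a polynomial, so they fall under $a=\infty$.

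The uniform laws on a ball or an annulus and the truncated Gaussian have type $(\infty,1)$. A tremble with uniform direction and $|\zeta|^2/r^2\sim\mathrm{Beta}(a/2,b)$ has density proportional to $|z|^{a-d}(r^2-|z|^2)_+^{b-1}$, and has type $(a,b)$.

### 3.1 Decay properties

**Lemma 2.** *For a shell tremble, the following hold for all sufficiently large $\lambda$ and $|k|$.*

1. *$\|\Delta_\lambda p_0\|_1\lesssim\lambda^{-a}$ and $|\hat p_0(k)|\asymp|k|^{-a}$.*
2. *$\|\Delta_\lambda p_1\|_1\lesssim\lambda^{-b}$, $\ \|\Delta_\lambda p_1\|_\infty\lesssim\lambda^{1-b}$ and $|\hat p_1(k)|\lesssim|k|^{-b-(d-1)/2}$.*
3. *For some $\rho\in(0,1/4)$ and every $m$, $\Delta_\lambda(p_0*p_1)=O(\lambda^{-m})$ on the ball $B(0,2\rho)$.*
4. *$\Delta_\lambda(p_1*p_1)(0)\gtrsim\lambda^{1-2b}$.*

*If $a=\infty$, item 1 means that its upper bounds hold with every finite exponent.*

The proof is in Appendix B. By Young's inequality, $f*p_0$ is $a$-smooth and $f*p_1$ is $b$-smooth, so $F$ is $\min(a,b)$-smooth.

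The Fourier coefficients of the shell decay faster than its smoothness suggests. The important range is therefore

$$b<a<b+\tfrac{d-1}{2}.\tag{3}$$

Under (3), the shell produces the roughest part of $F$, while the core dominates the spectrum: $|\hat p(k)|\asymp|k|^{-a}$ for $|k|\ge k_0$, where $k_0\ge1$ is a constant. The multiplier $\hat p_1/\hat p$, which extracts the rough part from $F$, thus damps the observation noise.

## 4 Algorithm

The algorithm first estimates the rough part $f*p_1$ with global Fourier features. It then learns the smoother remainder with local Legendre features.

Since $F$ is Hölder continuous uniformly in $f$, we can fix a grid $\mathcal G$ of $T^{O(1)}$ points with $\max_{\mathcal G}F\ge\max F-1/T$. Given $n$ uniformly random plays and a real filter $g\in L^2(\mathcal X)$, let $\bar g$ be $g$ clipped to $[-\sqrt n\|g\|_2,\sqrt n\|g\|_2]$, and define

$$H_g(x)=\frac1n\sum_{t=1}^ny_t\,\bar g(x-x_t).\tag{4}$$

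**Algorithm 1 (`Split-LinUCB`).** The inputs are a smoothness $s$ and an exploration length $n$. We use $n>0$ only under (3).

1. If $n=0$, set $H=0$. Otherwise play $n$ independent uniform arms and set $H=H_g$, where
$$\hat g(k)=\psi(k/\lambda)\frac{\hat p_1(k)}{\hat p(k)}\mathbf 1_{|k|\ge k_0},\qquad\lambda=n^{\frac1{2a+1}}.$$
2. Divide $\mathcal X$ into $J=h^{-d}$ cubes of side $h=1/\lceil T^{1/(2s+d)}\rceil$. Let $\boldsymbol\varphi(x)$ list the orthonormal Legendre polynomials of total degree at most $\lfloor s\rfloor$, evaluated after rescaling the cube containing $x$ to $[-1,1]^d$.
3. For each cube $Q$, keep the number $n_Q$ of rounds played in $Q$ after step 1. Summing over those rounds, keep
$$V_Q=I+\sum\boldsymbol\varphi(x_t)\boldsymbol\varphi(x_t)^\top,\qquad\hat\theta_Q=V_Q^{-1}\sum\boldsymbol\varphi(x_t)\big(y_t-H(x_t)\big).$$
4. In each remaining round, play the point $x\in\mathcal G$ that maximizes
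$$H(x)+\langle\hat\theta_Q,\boldsymbol\varphi(x)\rangle+\big(C\sqrt{\log T}+\varepsilon\sqrt{n_Q}\big)\|\boldsymbol\varphi(x)\|_{V_Q^{-1}},\qquad Q\ni x .$$

Here $C$ is a large constant and $\varepsilon=C\big(h^s+n^{-b/(2a+1)}\log T\big)$, with the second term omitted if $n=0$.

## 5 Main results

All proofs are in Appendix C.

### 5.1 Regret bounds for shell trembles

**Theorem 3.** *Let $p$ be a shell tremble of type $(a,b)$. For $j\in\{0,1\}$, set*

$$\alpha_j=\max\left\{2+\frac da,\ \min\left\{j+\frac{2a+1}{b},\ 2+\frac db\right\}\right\}.$$

*Then*

$$T^{-1/\alpha_0}\lesssim E_T\lesssim T^{-1/\alpha_0}\log^{3/2}T,\qquad T^{1-1/\alpha_1}\lesssim R_T\lesssim T^{1-1/\alpha_1}\log^{3/2}T.$$

*Both upper bounds are attained by `Split-LinUCB` with suitable inputs.*

For $a\le b$, these are the Hölder rates. For $b<a<\infty$, put $d_*=2a+1-b$. The regret then has three phases:

$$R_T=\begin{cases}\widetilde\Theta\big(T^{\frac{b+d}{2b+d}}\big)&d\le d_*,\\[2pt]\widetilde\Theta\big(T^{\frac{2a+1}{2a+b+1}}\big)&d_*\le d\le\frac abd_*,\\[2pt]\widetilde\Theta\big(T^{\frac{a+d}{2a+d}}\big)&d\ge\frac abd_*.\end{cases}$$

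For instance, the density proportional to $|z|^{2-d}$ on a ball has regret $\widetilde\Theta(T^{5/6})$ in every dimension from $4$ to $8$. In the last phase, the regret is that of an $a$-smooth objective, although $F$ is only $b$-smooth.

To see where the middle exponent comes from, let $f$ oscillate on a spherical layer of thickness $1/\lambda$ that matches the roughest sphere of the shell. The shell turns this layer into a spike at its center, of height $\lambda^{-b}$ and width $1/\lambda$. Searching for the spike takes about $\lambda^{2b+d}$ rounds. The core leaves a copy of the layer, of height $\lambda^{-a}$ and volume $1/\lambda$, which is detectable in about $\lambda^{2a+1}$ rounds. This copy is far from the spike, so each of those rounds may incur constant regret. Balancing $\lambda^{2a+1}$ against $T\lambda^{-b}$ gives the exponent.

The next theorem shows that such rounds cannot be avoided.

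**Theorem 4.** *Under (3), there is $\delta_0>0$ with the following property. Suppose that, for every $f$, an algorithm plays arms with $F(x_t)\le\max F-\delta_0$ at most $N\ge1$ times in expectation. Then its worst-case regret is*

$$\gtrsim\min\big\{T^{\frac{b+d}{2b+d}},\ TN^{-\frac b{2a+1}}\big\}.$$

An algorithm that abandons clearly bad arms after polylogarithmically many plays is thus confined to the Hölder rate. In the interior of the middle phase, every near-optimal algorithm must play such arms $\widetilde\Omega(R_T)$ times on some instance.

### 5.2 Uniform trembles on polytopes

By Theorem 3, the uniform tremble on a ball has $E_T=\widetilde\Theta(T^{-1/(d+2)})$, the rate of the whole Lipschitz class. Flat boundaries give the same smoothness and a very different answer.

**Theorem 5.** *Let $p$ be uniform on a convex polytope $K\subset(-1/2,1/2)^d$ with nonempty interior. Then $E_T=\widetilde\Theta(T^{-1/3})$, and $R_T$ lies between $\widetilde\Omega(T^{2/3})$ and $\widetilde O(T^{3/4})$.*

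### 5.3 Comparison with state of the art

The Hölder route uses $s=\min(a,b)$. The kernel route requires $\sigma=\min\{a,b+\frac{d-1}2\}>d/2$. With the bound on $\gamma_T$ of Vakili et al. (2021), it gives regret $\widetilde O(T^{1/2+d/(4\sigma)})$. This is the Hölder rate for smoothness $\sigma-d/2<s$, so it is always the weaker route for shell trembles.

Theorem 3 improves polynomially on both routes for the optimization error throughout (3). It does so for the regret whenever $a>b$ and $d>d_*$. In all other cases, it proves that the Hölder exponent is optimal.

| Tremble, $d=6$ | Hölder regret bound | Kernel regret bound | $R_T$ (this paper) | $E_T$ (this paper) |
|---|---|---|---|---|
| Uniform on a ball | $T^{7/8}$ | $T^{13/14}$ | $T^{7/8}$ | $T^{-1/8}$ |
| $\lvert z\rvert^{-3}$ on a ball | $T^{7/8}$ | none | $T^{7/8}$ | $T^{-1/7}$ |
| $\lvert z\rvert^{-4}$ on a ball | $T^{7/8}$ | none | $T^{5/6}$ | $T^{-1/5}$ |
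| $\lvert z\rvert^{-5}$ on a ball | $T^{7/8}$ | none | $T^{7/8}$ | $T^{-1/8}$ |
| Uniform on a polytope | $T^{7/8}$ | $T^{3/4}$ | $T^{2/3}$ to $T^{3/4}$ | $T^{-1/3}$ |

Table 1: Five trembles of smoothness $1$, with logarithms omitted. The two earlier routes bound $E_T$ by their regret divided by $T$. The kernel entry for polytopes uses the coefficient count of Appendix C.3.

## 6 Conclusions

We have determined the minimax regret and optimization error of every shell tremble, up to logarithmic factors. Neither is a function of the smoothness of the objective. A curved boundary lets a bounded reward hide spikes, and a pole at the center can reveal them to a learner that is willing to play bad arms.

**Future works.** We have not determined the regret exponent for polytopes within $[2/3,3/4]$. Our algorithm also needs the law of the tremble, and we do not know whether knowing its type would suffice.

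## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Orthogonal function representations for continuous armed bandits. Manuscript under double-blind review.

D. Dũng, V. Temlyakov, and T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

L. Grafakos. *Classical Fourier Analysis*, 3rd edition. Springer, 2014.

B. Hao, T. Lattimore, and M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.

A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang. Contextual bandits with continuous actions: smoothing, zooming, and adapting. *JMLR*, 2020.

T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

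Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.

W. Littman. The wave operator and $L_p$ norms. *J. Math. Mech.*, 12, 1963.

Y. Liu, Y. Wang, and A. Singh. Smooth bandit optimization: generalization to Hölder space. *AISTATS*, 2021.

D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

R. Oliveira, L. Ott, and F. Ramos. Bayesian optimisation under uncertain inputs. *AISTATS*, 2019.

S. Singh. Continuum-armed bandits: a function space perspective. *AISTATS*, 2021.

S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.

M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.

## A Index of the notations

| Symbol | Meaning |
|---|---|
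| $F=f*p$ | Mean reward |
| $R_T$, $E_T$ | Minimax regret and optimization error |
| $p_0$, $p_1$ | Core and shell, of orders $a$ and $b$ |
| $P_\lambda$, $\Delta_\lambda$ | Smooth cutoffs to frequencies $\lesssim\lambda$ and $\asymp\lambda$ |
| $H_g$ | Estimator (4) of $g*F$ |
| $M(\mu)$ | Number of $k\in\mathbb Z^d$ with $\lvert\hat p(k)\rvert\ge\mu$ |

## B Proof of the decay properties

Write $q_i$ for the $i$-th summand of $p_1$. All functions in Definition 1 are supported inside one period, so their Fourier coefficients are values of their Euclidean Fourier transforms.

**Norm bounds.** Split $p_0$ smoothly into a piece supported in $\{|z|\le2/\lambda\}$ and a remainder, assigning $W$ to the remainder. The first piece has $L^1$ norm $O(\lambda^{-a})$. For $m>a$, the $m$-th derivatives of the remainder have $L^1$ norm $O(\lambda^{m-a})$. By (2), $\|\Delta_\lambda p_0\|_1\lesssim\lambda^{-a}$.

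Split $q_i$ in the same way, according to the distance $t$ from its sphere. The piece with $t\le2/\lambda$ has $L^1$ norm $O(\lambda^{-b_i})$, and its mass in any cube of side $1/\lambda$ is $O(\lambda^{1-d-b_i})$. The kernel of $\Delta_\lambda$ has height $O(\lambda^d)$ and decays rapidly at scale $1/\lambda$. Hence the image of this piece is $O(\lambda^{-b_i})$ in $L^1$ and $O(\lambda^{1-b_i})$ in $L^\infty$.

The other piece is supported where $t\ge1/\lambda$ and has $m$-th derivatives $O(t^{b_i-1-m})$. For $m>b_i$, (2) gives the same two bounds.

**Fourier coefficients.** We use two classical formulas (Grafakos, 2014, Section 2.4 and Appendix B).

First, away from the origin, the transform of $|z|^{a-d}$ is $\kappa|\xi|^{-a}$, where $\kappa=\pi^{d/2-a}\Gamma(\frac a2)/\Gamma(\frac{d-a}2)$. Our condition on $a$ gives $\kappa\ne0$. Convolving with the Schwartz function $\hat A_0$ yields

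$$\hat p_0(k)=\kappa A_0(0)|k|^{-a}\big(1+O(1/|k|)\big).$$

This completes item 1.

Second, for $\beta>0$, the transform of $(r^2-|z|^2)_+^{\beta-1}$ is a positive multiple of $|\xi|^{-\nu}J_\nu(2\pi r|\xi|)$, where $\nu=d/2+\beta-1$. Expand $A_i$ in powers of $r_i^2-|z|^2$. A sufficiently long expansion leaves a compactly supported remainder in $q_i$ with as many derivatives as desired. The asymptotics of the Bessel function $J_\nu$ then give

$$\hat q_i(k)=c_i|k|^{-b_i-\frac{d-1}2}\big(\cos(2\pi r_i|k|-\vartheta_i)+O(1/|k|)\big),\qquad c_i\ne0,\tag{5}$$

for a constant phase $\vartheta_i$. This completes item 2.

**Convolutions.** The singular support of a convolution lies in the sum of the singular supports. Thus $p_0*p_1$ is smooth near $0\in\mathcal X$. So is $q_i*q_j$ for $i\ne j$, because $r_i\neq r_j$ and $r_i+r_j<1$. By (2) and the rapid decay of the kernel, $\Delta_\lambda$ of these functions is $O(\lambda^{-m})$ on a fixed neighborhood of $0$, for every $m$. This proves item 3. As each $\hat q_i$ is real, it also gives

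$$\Delta_\lambda(p_1*p_1)(0)=\sum_i\sum_k\chi(k/\lambda)\,\hat q_i(k)^2+O(\lambda^{-m}),$$

where all summands are nonnegative.

Choose $i$ with $b_i=b$, and let $e_1$ be the first coordinate vector. Consider the $\asymp\lambda^d$ lattice points $k$ within distance $c\lambda$ of $2\lambda e_1$, with $c$ small. For these points, $\chi\ge1/2$ at both $k/\lambda$ and $(k+e_1)/\lambda$, and $|k+e_1|-|k|\in[1/2,1]$. The two phases in (5) therefore differ by an element of $[\pi r_i,2\pi r_i]\subset(0,\pi)$. The sum of their squared cosines is then bounded below. Summing over $k$ gives $\gtrsim\lambda^d\lambda^{-2b-d+1}$, which is item 4. ∎

## C Missing proofs

### C.1 Upper bounds in Theorem 3

**Lemma 6.** *For real $g\in L^2$ and $1\le n\le T$, with probability at least $1-1/T$,*

$$\max_{\mathcal G}|H_g-g*F|\lesssim\|g\|_2\,n^{-1/2}\log T.$$

*Proof.* Assume $g\neq0$, and let $\tau=\sqrt n\|g\|_2$. We have $\mathbb EH_g=\bar g*F$, and

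$$\|(\bar g-g)*F\|_\infty\le\|\bar g-g\|_1\le\|g\|_2^2/\tau=\|g\|_2n^{-1/2}.$$

For $m\ge2$, each summand in (4) has $m$-th absolute moment at most $m!\,C^m\tau^{m-2}\|g\|_2^2$. Bernstein's inequality and a union bound over $\mathcal G$ bound the deviation by a constant times $\|g\|_2\sqrt{\log T/n}+\tau\log T/n$. ∎

**Lemma 7.** *Assume (3) and $n>0$. With probability at least $1-1/T$, the function $F-H$ is within $O(n^{-b/(2a+1)}\log T)$ of an $a$-smooth function on $\mathcal G$.*

*Proof.* By Lemma 2 and $a>b$,

$$\|g\|_2^2\lesssim\sum_{1\le|k|\le2\lambda}|k|^{2a-2b-d+1}\lesssim\lambda^{2a-2b+1}=n\lambda^{-2b}.$$

Lemma 6 thus gives $|H-g*F|\lesssim\lambda^{-b}\log T$ on $\mathcal G$. By the definition of $g$, we have $g*F=P_\lambda(f*p_1)-u_0$, where $u_0$ has frequencies $|k|<k_0$ and bounded coefficients. Hence

$$F-g*F=(f*p_0+u_0)+(I-P_\lambda)(f*p_1).$$

The first term is $a$-smooth, and the second is $O(\lambda^{-b})$. ∎

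**Lemma 8.** *Condition on step 1. Suppose that $|F-H-u|\le\varepsilon/2$ on $\mathcal G$ for an $s$-smooth $u$. If $C$ is large enough, the expected regret of step 4 is*

$$\lesssim\sqrt{JT}\log T+\varepsilon T\sqrt{\log T}.$$

*Proof.* Take a power of two $\Lambda\asymp1/h$, and let $m=\lfloor s\rfloor+1$. Then $\|u-P_\Lambda u\|_\infty\lesssim h^s$, and (2) gives $\|D^mP_\Lambda u\|_\infty\lesssim h^{s-m}$. By Taylor's theorem, on each cube $Q$ the function $u$ is within $O(h^s)$ of a polynomial of degree at most $\lfloor s\rfloor$. Therefore

$$F-H=\langle\theta_Q,\boldsymbol\varphi\rangle+e,\qquad|e|\le\varepsilon\quad\text{on }Q\cap\mathcal G.$$

The polynomial is bounded on $Q$, so $|\theta_Q|\lesssim1$ by orthonormality.

Write $\boldsymbol\varphi_t=\boldsymbol\varphi(x_t)$ and $\xi_t=y_t-F(x_t)$. The noise $\xi_t$ is conditionally $\sqrt2$-subgaussian. With sums over the rounds played in $Q$,

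$$V_Q(\hat\theta_Q-\theta_Q)=\sum\xi_t\boldsymbol\varphi_t+\sum e(x_t)\boldsymbol\varphi_t-\theta_Q.$$

Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta$, at all times

$$\Big\|\sum\xi_t\boldsymbol\varphi_t\Big\|^2_{V_Q^{-1}}\le4\log\frac{\sqrt{\det V_Q}}{\delta}.$$

The features have bounded norm and dimension, so the right side is $O(\log T)$ for $\delta=1/(JT)$. Since $V_Q\succeq\sum\boldsymbol\varphi_t\boldsymbol\varphi_t^\top$, we also have $\|\sum e(x_t)\boldsymbol\varphi_t\|_{V_Q^{-1}}\le\varepsilon\sqrt{n_Q}$.

Thus, with probability at least $1-1/T$, the bonus in step 4 always dominates $|\langle\hat\theta_Q-\theta_Q,\boldsymbol\varphi(x)\rangle|$. On this event, each round costs at most twice its bonus plus $2\varepsilon+1/T$.

The elliptical potential lemma (ibid., Lemma 11) bounds $\sum\min\{1,\|\boldsymbol\varphi_t\|^2_{V_Q^{-1}}\}$, with $V_Q$ taken before each update, by twice the final $\log\det V_Q$. By Cauchy–Schwarz, the bonuses in a cube visited $N_Q$ times sum to

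$$\lesssim\big(\sqrt{\log T}+\varepsilon\sqrt{N_Q}\big)\sqrt{N_Q\log T}.$$

Summing over the cubes and using $\sum_Q\sqrt{N_Q}\le\sqrt{JT}$ finishes the proof. ∎

*Proof of the upper bounds.* With $n=0$ and $s=\min(a,b)$, Lemma 8 gives regret $O(T^{\frac{s+d}{2s+d}}\log T)$. By (1), it also gives $E_T\lesssim T^{-\frac s{2s+d}}\log T$. If (3) fails, then $\alpha_0=\alpha_1=2+d/s$, and we are done.

Under (3), we may instead take $s=a$ and $n>0$. By Lemmas 7 and 8, step 4 has expected regret

$$\lesssim\big(T^{\frac{a+d}{2a+d}}+Tn^{-\frac b{2a+1}}\big)\log^{3/2}T.$$

For $R_T$, add the cost $2n$ of step 1 and take $n=\lceil T^{\frac{2a+1}{2a+b+1}}\rceil$. For $E_T$, take $n=\lceil T/2\rceil$ and recommend a uniformly chosen arm from step 4.

Choosing the better of the two settings gives the claimed bounds with

$$\min\Big\{2+\frac db,\ \max\Big\{2+\frac da,\ j+\frac{2a+1}b\Big\}\Big\}$$

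in place of $\alpha_j$. This equals $\alpha_j$ because $a>b$. ∎

### C.2 Lower bounds in Theorem 3 and proof of Theorem 4

**Reduction to signs.** The law of $y_t$ could reveal more about $f$ than its mean does, so we first remove this information.

Every $f$ with $|f|\le1$ is a weak-$*$ limit of functions $f_m$ with values $\pm1$: divide each cell of a fine grid so as to preserve the integral of $f$ over it. The translates of $p$ form a compact subset of $L^1$, so $f_m*p\to F$ uniformly. Under $f_m$, the variable $y_t-\eta_t$ is a random sign with mean $(f_m*p)(x_t)$.

For a fixed algorithm and horizon, the law of the interaction therefore converges in total variation. In the limiting law $\mathbb P_F$, the variable $y_t-\eta_t$ is a sign with mean $F(x_t)$. It suffices to prove lower bounds under these laws.

**Lemma 9.** *Let $\bar F=\bar f*p$ and $G=f_G*p$, with $\|\bar f\|_\infty,\|f_G\|_\infty\le1/4$ and $G(0)\ge\epsilon>0$. Suppose that $\bar F$ is maximal throughout a set $U$ of positive measure, and let $\omega$ be uniform on $U$. If, for a given algorithm,*

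$$\|G\|_2^2\le\frac{\epsilon^2|U|}{16}\qquad\text{and}\qquad\mathbb E_\omega\mathbb E_{\bar F}\sum_{t=1}^TG(x_t-\omega)^2\le\frac1{16},\tag{6}$$

*then its worst-case regret is at least $\epsilon T/4$, and its worst-case optimization error is at least $\epsilon/4$.*

*Proof.* Put $F_\omega=\bar F+G(\cdot-\omega)$. The KL divergence between signs with means $v,v'\in[-\frac12,\frac12]$ is at most $\frac43(v-v')^2$, and adding noise cannot increase it. By the chain rule, $\mathbb E_\omega\mathrm{KL}(\mathbb P_{\bar F}\|\mathbb P_{F_\omega})\le1/12$. By Pinsker's inequality, the average total variation distance is below $1/4$.

Let $x$ be any $x_t$, or $\hat x$. Under $\mathbb P_{\bar F}$, it is independent of $\omega$. By Chebyshev's inequality, the event $G(x-\omega)>\epsilon/2$ has probability at most $4\|G\|_2^2/(\epsilon^2|U|)\le1/4$. Its average probability under $\mathbb P_{F_\omega}$ is therefore at most $1/2$.

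Outside this event, $F_\omega(x)\le\max\bar F+\epsilon/2$, whereas $F_\omega(\omega)\ge\max\bar F+\epsilon$. ∎

**Lemma 10.** *For any density $p$, let $M(\mu)=\#\{k:|\hat p(k)|\ge\mu\}$. If $M(\mu)\ge\max\{16,T\mu^2\}$, then $E_T\ge\mu/16$.*

*Proof.* Summing over these $M=M(\mu)$ frequencies, set

$$f_G(x)=\frac\mu{4M}\sum_k\frac{e^{2\pi ik\cdot x}}{\hat p(k)}.$$

This function is real and bounded by $1/4$. Moreover, $G(0)=\mu/4$ and $\|G\|_2^2=\mu^2/(16M)$. Apply Lemma 9 with $\bar F=0$ and $U=\mathcal X$. ∎

**The core.** If $a<b+\frac{d-1}2$, Lemma 2 gives $M(\mu)\asymp\mu^{-d/a}$ for small $\mu$. Lemma 10 then gives

$$E_T\gtrsim T^{-\frac a{2a+d}}.\tag{7}$$

**The shell.** Suppose $a\ge b$. If $a=\infty$, replace it here by any finite number exceeding $b+d$. For large $\lambda$, let

$$f_G=c\lambda^{b-1}\Delta_\lambda p_1,\qquad G=G_0+G_1,\qquad G_i=f_G*p_i.$$

By item 2 of Lemma 2, $|f_G|\le1/4$ for a small constant $c$. By items 3 and 4, $G(0)\gtrsim\lambda^{-b}$. Parseval's identity gives

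$$\|G_1\|_2^2\lesssim\lambda^{2b-2}\lambda^d\lambda^{-4b-2(d-1)}=\lambda^{-2b-d},\qquad\|G_0\|_2^2\lesssim\lambda^{2b-2}\lambda^d\lambda^{-2b-(d-1)}\lambda^{-2a}=\lambda^{-2a-1}.\tag{8}$$

In particular, $\|G\|_2^2=o(\lambda^{-2b})$. So for any fixed $U$, the first condition in (6) holds with $\epsilon\asymp\lambda^{-b}$ once $\lambda$ is large.

Take $\bar F=0$ and $U=\mathcal X$, and let $\lambda$ be a large multiple of $\max\{T^{\frac1{2b+d}},T^{\frac1{2a+1}}\}$. Lemma 9 gives

$$E_T\gtrsim\min\big\{T^{-\frac b{2b+d}},\ T^{-\frac b{2a+1}}\big\}.\tag{9}$$

If $a\ge b+\frac{d-1}2$, then (9) is the claimed bound on $E_T$. Otherwise, if $a\le b$, the claimed bound is (7). Under (3), it follows from (7) and (9) together. By (1), the claimed bound on $R_T$ also follows whenever (3) fails.

*Proof of Theorem 4.* We first build a mean reward with a small optimal plateau. Take $\rho$ from Lemma 2. Under (3), the set $Z=\{k:\hat p(k)=0\}$ is finite and symmetric. Characters are linearly independent on every nonempty open set. Hence there are smooth functions $u_k$, $k\in Z$, supported outside $B(0,\rho)$, with $\hat u_k(l)=\mathbf 1_{k=l}$ for $l\in Z$.

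For $\rho'\le\rho$, take a smooth $v:\mathcal X\to[0,1]$ that is supported in $B(0,\rho')$ and equals $1$ on $U=B(0,\rho'/2)$. Set

$$\Omega=v-\operatorname{Re}\sum_{k\in Z}\hat v(k)u_k.$$

Since $|\hat v(k)|\le|B(0,\rho')|$, we can fix $\rho'$ so small that the sum is bounded by $1/2$. Then $\Omega$ attains its maximum $1$ throughout $U$, and $\Omega\le1/2$ outside $B(0,\rho)$.

The coefficients $\hat\Omega(k)$ vanish on $Z$ and decay rapidly, so $\hat\Omega/\hat p$ is absolutely summable off $Z$. For a small $\delta_0>0$, we thus have $\bar F:=4\delta_0\Omega=\bar f*p$ with $|\bar f|\le1/4$.

Under $\bar F$, every arm outside $B(0,\rho)$ has gap at least $2\delta_0$. Under sufficiently close $\pm1$ approximations of $\bar f$, its gap is at least $\delta_0$. The hypothesis therefore implies that, under $\mathbb P_{\bar F}$, at most $N$ rounds in expectation are played outside $B(0,\rho)$.

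Now use the shell function $G$. If $x\in B(0,\rho)$ and $\omega\in U$, then $x-\omega\in B(0,2\rho)$. On this ball $G_0=O(\lambda^{-m})$ for every $m$, by item 3 of Lemma 2. Hence (8) gives $\mathbb E_\omega G(x-\omega)^2\lesssim\lambda^{-2b-d}$ for such $x$. For every other $x$, (8) and (3) give the bound $O(\lambda^{-2a-1})$. Thus

$$\mathbb E_\omega\mathbb E_{\bar F}\sum_tG(x_t-\omega)^2\lesssim T\lambda^{-2b-d}+N\lambda^{-2a-1}.$$

Let $\lambda$ be a large multiple of $\max\{T^{\frac1{2b+d}},N^{\frac1{2a+1}}\}$. Lemma 9 gives regret $\gtrsim T\lambda^{-b}$, as claimed. ∎

*End of the proof of Theorem 3.* Assume (3). An algorithm with worst-case regret $R$ satisfies the hypothesis of Theorem 4 with $N=\max\{1,R/\delta_0\}$. Solving the resulting inequality for $R$ gives

$$R\gtrsim\min\big\{T^{\frac{b+d}{2b+d}},\ T^{\frac{2a+1}{2a+b+1}}\big\}.$$

By (1) and (7), also $R\gtrsim T^{\frac{a+d}{2a+d}}$. Together, these give $R_T\gtrsim T^{1-1/\alpha_1}$. ∎

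### C.3 Proof of Theorem 5

**Decomposition into corners.** Triangulate $K$. A simplex coincides with its tangent cone at a vertex on the open set where that vertex's barycentric coordinate is positive. These open sets cover the simplex. A smooth partition of unity therefore writes $p$, almost everywhere, as a finite sum of *corners*. Each corner is a smooth compactly supported function times the indicator of a translated simplicial cone.

List all edge directions as $\nu_1,\dots,\nu_m$. Each corner has a set $S\subset\{1,\dots,m\}$ of $d$ independent directions. In the corresponding coordinates, its indicator is a product of step functions. Differentiating the corner at most once in each direction of $S$ thus gives a finite measure.

**The filter.** Using the one-dimensional $\psi$ and $\chi$, set $\chi_0=\psi$ and $\chi_j(t)=\chi(2^{1-j}t)$ for $j\ge1$. The functions

$$\Phi_{\mathbf j}(k)=\prod_{i=1}^m\chi_{j_i}(\nu_i\cdot k),\qquad\mathbf j\in\mathbb N^m,$$

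are even and nonnegative, and sum to $1$. Let $\ell(\mathbf j)=\min_S\sum_{i\in S}j_i$, where the minimum is over the corners.

Each factor acts by convolution with a measure of mass $O(1)$. If $j_i\ge1$, it also acts as $\partial_{\nu_i}$ followed by convolution with a measure of mass $O(2^{-j_i})$. Applying this to each corner shows that the multiplier $\Phi_{\mathbf j}$ maps $p$ to a function of $L^1$ norm $O(2^{-\ell(\mathbf j)})$.

For a minimizing $S$, the support of $\Phi_{\mathbf j}$ lies in the parallelepiped $\{|\nu_i\cdot k|\le2^{j_i+1},\ i\in S\}$. This set has diameter $O(2^{\ell(\mathbf j)})$ and contains $O(2^{\ell(\mathbf j)})$ lattice points. In particular, $\Phi_{\mathbf j}\not\equiv0$ forces $\max_ij_i\le\ell(\mathbf j)+O(1)$. So only $O((1+\ell)^m)$ nonzero multipliers share a given value $\ell$.

For $L\ge1$, let $\hat g=\sum_{\ell(\mathbf j)\le L}\Phi_{\mathbf j}$. Then $0\le\hat g\le1$, and

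$$\|g\|_2^2\le\#\operatorname{supp}\hat g\lesssim L^m2^L,\qquad\|p-g*p\|_1\lesssim L^m2^{-L}.\tag{10}$$

**Upper bounds.** Play $T$ uniform arms, take $2^L\asymp T^{1/3}$, and recommend the maximizer of $H_g$ on $\mathcal G$. By Lemma 6 and (10), $\max_{\mathcal G}|H_g-F|=\widetilde O(T^{-1/3})$ with probability at least $1-1/T$. Hence $E_T=\widetilde O(T^{-1/3})$. Taking $n=\lceil T^{3/4}\rceil$ in (1) gives $R_T=\widetilde O(T^{3/4})$.

**Lower bounds.** Outside the support of $\hat g$, we have $|\hat p(k)|\le\|p-g*p\|_1$. For small $\mu$, (10) therefore gives $M(\mu)\lesssim\mu^{-1}\log^{2m}(1/\mu)$. Summing over dyadic thresholds,

$$\sum_{|\hat p(k)|<\mu}|\hat p(k)|^2\lesssim\mu\log^{2m}(1/\mu).$$

Since $p$ has bounded variation, $|k||\hat p(k)|\lesssim1$. Slicing $K$ along lines parallel to $e_1$ shows that $\|p-p(\cdot-te_1)\|_2^2\gtrsim t$ for small $t>0$. By Parseval's identity,

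$$t\lesssim\sum_k|\hat p(k)|^2\min\{1,t^2|k|^2\}\lesssim M(\mu)\,t^2+\mu\log^{2m}(1/\mu).$$

Choosing $t$ to be a large multiple of $\mu\log^{2m}(1/\mu)$ gives $M(\mu)\gtrsim\mu^{-1}\log^{-2m}(1/\mu)$. Lemma 10 now yields $E_T=\widetilde\Omega(T^{-1/3})$, and (1) yields $R_T=\widetilde\Omega(T^{2/3})$. ∎
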